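# A short proof of the convergence rates of orthogonal learners for heterogeneous causal mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional natural indirect effect measures, for each covariate profile, how much of a treatment effect passes through a mediator. Tong, Zhao, Mukherjee and Li (2026) estimate it by a cross-fitted, weighted and penalized sieve regression, and their main theorem bounds the $L^2$ error of this estimator. We give a short, self-contained proof based on two observations. The fitted weights are nonnegative and have conditional mean bounded away from zero, so the fitted Gram matrix need not be shown to converge. The fitted residual, kept in one piece, has a conditional bias made only of products of different nuisance errors, so one second-moment calculation controls the whole score. No concentration inequality is quoted in this proof. The resulting theorem is stronger than the original: it needs no rate condition on the propensity score and has no squared propensity error term. With the scalar Bernstein inequality, the same lemmas also give the uniform rate of Tong et al.

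*Keywords:* Causal mediation, cross-fitting, series regression, triple robustness, weighted orthogonal learning

## 1 Introduction

### 1.1 Background and related literature

Mediation analysis asks how much of the effect of a treatment is carried by an intermediate variable. For population averages, Imai et al. (2010) give identification conditions, and Tchetgen Tchetgen and Shpitser (2012) give efficient, triply robust estimators. Tong et al. (2026) study how the indirect effect varies with baseline covariates. They extend the weighted orthogonal losses of Morzywołek et al. (2023) to mediation and minimize them over a penalized linear sieve. Their central guarantee is an $L^2$ error bound (their Theorem 3), which has a uniform counterpart (their Theorem 4).

The usual analysis of a series estimator inverts a Gram matrix and bounds a score (Newey, 1997; Cohen et al., 2013; Belloni et al., 2015; Chen and Christensen, 2015). Semenova and Chernozhukov (2021) carry it out for cross-fitted pseudo-outcomes with unit weights. Kennedy (2023) and Yang et al. (2023) express the cost of the first stage through the conditional bias of the fitted pseudo-outcome. Foster and Syrgkanis (2023) use the curvature of a loss at the fitted nuisance functions. We draw on each of these ideas.

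The added difficulty for weighted learners is that the Gram matrix depends on the fitted propensity score. The only proof of the $L^2$ theorem that we know is the original one. It first shows that this matrix converges to its population value. That step uses two applications of the matrix Bernstein inequality, a second-order expansion of the weight function, and three alternative bias bounds. The score is then split into five terms, two of which are split again. The uniform theorem adds a ten-term expansion, Dudley's entropy bound, and a maximal inequality of Belloni et al. (2015).

### 1.2 Our contributions

First, we remove the Gram convergence theorem from the argument. Only a lower bound on the Gram matrix is needed. The assumptions make every fitted weight nonnegative, so a single fold supplies this bound, however inaccurate the fitted propensity score may be. The one sampling inequality required is proved here by elementary calculus.

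Second, we remove the five-term decomposition. When the numerator and the weight are compared with their true values separately, each contributes a Taylor remainder of the weight function. These remainders cancel in the residual at the true effect. We keep that residual whole and never expand the weight function. This shortens the proof and sharpens the bound.

Third, we obtain the uniform theorem from the same lemmas by comparing the learner with its oracle version. No result of Tong et al. (2026) is assumed in either proof.

Sections 2 and 3 define the estimand and the learner. Section 4 states the two theorems and checks that they imply the original ones, and Section 5 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

## 2 Notation, assumptions, and identification

We observe $n$ independent copies of $O=(X,A,M,Y)$. Here $X\in\mathcal X\subseteq\mathbb R^p$ is a covariate vector, $A\in\{0,1\}$ is the treatment, $M\in\mathcal M$ is the mediator, and $Y$ is the outcome. Let $f_a(m,x)$ be the density of $M$ given $A=a$ and $X=x$, and put

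$$
\pi(x)=\Pr(A=1\mid X=x),\qquad \mu(m,x)=\mathbb E(Y\mid A=1,M=m,X=x),
$$

$$
\eta_a(x)=\int_{\mathcal M}\mu(m,x)f_a(m,x)\,dm .
$$

**Assumption 1.** The counterfactuals $M(a)$ and $Y(a,m)$ satisfy consistency. For all $a,a',m$, we have $\{Y(a',m),M(a)\}\perp A\mid X$ and $Y(a',m)\perp M(a)\mid A=a,X$. Also $0<\pi<1$, and $f_0$ vanishes wherever $f_1$ does.

Under this assumption, the mediation formula (Imai et al., 2010) identifies the conditional natural indirect effect:

$$
\mathbb E\{Y(1,M(1))-Y(1,M(0))\mid X\}=g(X),\qquad g:=\eta_1-\eta_0 .
$$

Assumption 1 serves only to give $g$ this interpretation. The proofs concern the observed-data function $\eta_1-\eta_0$.

### 2.1 Some technical notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. For a function $F$ of one observation, $\|F\|_u$ is its $L^u$ norm under the law of $O$, with fitted functions held fixed, and $\|F\|_\infty$ is its supremum norm. The sample mean is $\mathbb P_n$, and $a\wedge b=\min(a,b)$.

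Positive constants $c$ and $C$, and those implicit in $\lesssim$, depend only on the number of folds and the constants in the assumptions. For nonnegative random sequences, $S_n\lesssim_{\mathbb P}T_n$ means that $\limsup_n\Pr(S_n>tT_n)\to0$ as $t\to\infty$.

## 3 The class of weighted orthogonal learners

Fix a twice continuously differentiable function $\omega:[0,1]\to[0,\infty)$. Set $w=\omega(\pi)$ and $\kappa=\eta_1-\eta_0$, and define

$$
\zeta=\kappa+\frac A\pi(Y-\eta_1)-\frac{Af_0}{\pi f_1}(Y-\mu)-\frac{1-A}{1-\pi}(\mu-\eta_0),
\tag{1}
$$

$$
D=w+\omega'(\pi)(A-\pi),\qquad N=\kappa(D-w)+w\zeta .
\tag{2}
$$

Tong et al. (2026) denote $D$ and $N$ by $\phi_d^{\rm NIE}$ and $\phi_n^{\rm NIE}$.

Split the sample, independently of the data, into a fixed number $Q$ of folds whose sizes $n_q$ are equal up to rounding. Fit $\hat\pi^q,\hat\mu^q,\hat f_0^q,\hat f_1^q$ on the observations outside fold $q$. As in the original analysis, set $\hat\eta_a^q=\int\hat\mu^q\hat f_a^q\,dm$.

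Substituting these fits in (1) and (2) defines $\hat\kappa,\hat\zeta,\hat D,\hat N$. Inside $\mathbb P_n$, an observation in fold $q$ always uses the fits with index $q$, and we usually omit this index.

Let $b:\mathcal X\to\mathbb R^K$ be a vector of basis functions, with $K=K_n\ge2$ and $\xi_K=\sup_x\|b(x)\|$. Let $\lambda\ge0$, and let $\mathbf P\succeq0$ be a penalty matrix with extreme eigenvalues $\psi_{\min}$ and $\psi_{\max}$. The learner is

$$
\hat g=b^\top\hat\beta,\qquad
\hat\beta=(\hat H+\lambda\mathbf P)^{-1}\mathbb P_n(b\hat N),\qquad
\hat H=\mathbb P_n(\hat D\,bb^\top).
\tag{3}
$$

For a nuisance function $h$, let $d_u(h)=\max_q\|\hat h^q-h\|_u$. We abbreviate $d_u(f)=d_u(f_0)+d_u(f_1)$ and $d_u^\Sigma=d_u(\pi)+d_u(\mu)+d_u(f)$. The first-stage bias will be measured by

$$
r_u=d_u(\pi)d_u(\mu)+d_u(\pi)d_u(f)+d_u(\mu)d_u(f),\qquad
\rho_n=(\xi_Kr_2)\wedge r_4 .
$$

## 4 Asymptotic theory

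### 4.1 $L^2$ convergence

Let $\beta^*$ minimize $\mathbb E\{w(g-b^\top\beta)^2\}$, and let $\alpha=g-b^\top\beta^*$ be the approximation error.

**Assumption 2.**

(a) The eigenvalues of $G=\mathbb E(bb^\top)$ lie in a fixed compact subset of $(0,\infty)$.

(b) $\|\alpha\|_2\le c_K$ and $\|\alpha\|_\infty\le l_Kc_K$.

(c) $\delta_n:=\xi_K\sqrt{(\log K)/n}\to0$.

(d) There are constants $\epsilon_1\in(0,1/2]$ and $\epsilon_2>0$ such that, for all $a$, $q$ and all arguments,

$$
\pi,\hat\pi^q\in[\epsilon_1,1-\epsilon_1],\qquad f_a,\hat f_a^q\in[\epsilon_1,\epsilon_2],\qquad w\ge\epsilon_1 .
$$

Each of $|\mu|$, $|\hat\mu^q|$, $\omega$, $|\omega'|$, $|\omega''|$ and $\mathbb E\{(Y-\mu)^2\mid A=1,M,X\}$ is at most $\epsilon_2$. Finally,

$$
-\frac{\omega(t)}{1-t}\le\omega'(t)\le\frac{\omega(t)}t,\qquad t\in[\epsilon_1,1-\epsilon_1].
\tag{4}
$$

**Remark 1.** All of these conditions, including (4), belong to Assumption 3 of Tong et al. (2026). That assumption also contains further moment bounds, the bound $\max_k\|b_k\|_\infty\le\epsilon_2$, and the rate condition

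$$
s_n:=\{\xi_K^2d_2(\pi)^2\}\wedge\{\xi_Kd_4(\pi)^2\}\wedge d_\infty(\pi)^2=o_{\mathbb P}(1).
\tag{5}
$$

We impose none of these.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat H$ is positive definite with probability tending to one, and*

$$
\|\hat g-g\|_2\lesssim_{\mathbb P}
\frac{\xi_K/\sqrt n+\rho_n+\lambda\psi_{\max}}{1+\lambda\psi_{\min}}+c_K .
\tag{6}
$$

For comparison, Theorem 3 of Tong et al. (2026) states that

$$
\|\hat g-g\|_2\lesssim_{\mathbb P}
\frac{2}{\epsilon_1+2\lambda\psi_{\min}}
\Big(\frac{\xi_K}{\sqrt n}+\sqrt{\frac Kn}+\sum_{j=0}^3m_{jn}+\lambda\psi_{\max}\Big)+c_K,
\tag{7}
$$

where, in our notation,

$$
\begin{aligned}
m_{0n}&=\big(l_Kc_K\sqrt{K/n}\big)\wedge\big(\xi_Kc_K/\sqrt n\big),&
m_{1n}&=\big[\sqrt K\{r_2+d_2(\pi)^2\}\big]\wedge\{r_4+d_4(\pi)^2\},\\
m_{2n}&=\xi_K\{d_2^\Sigma+d_4(\pi)\}/\sqrt n,&
m_{3n}&=\sqrt K\,d_4(\pi)^2 .
\end{aligned}
$$

Their bound on the basis functions gives $\xi_K\le\epsilon_2\sqrt K$, so that $\rho_n\lesssim m_{1n}$. Moreover, $1/(1+\lambda\psi_{\min})\le2/(\epsilon_1+2\lambda\psi_{\min})$. **Hence (6) implies (7) under the original assumptions.**

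Three further consequences are worth recording.

First, the learner is triply robust for every admissible weight. Suppose that $c_K\to0$ and $\lambda\psi_{\max}\to0$, and that any two of $d_2(\pi)$, $d_2(\mu)$, $d_2(f)$ are $o_{\mathbb P}(1)$. Boundedness gives $d_4\lesssim d_2^{1/2}\lesssim1$, so $r_4=o_{\mathbb P}(1)$ and $\hat g$ is consistent. The bound (7) does not give this when $\hat\pi$ is the inconsistent fit.

Second, suppose that $\xi_K\lesssim\sqrt K$ and $\lambda\psi_{\max}\lesssim\sqrt{K/n}$. Then (6) gives the oracle rate $\sqrt{K/n}+c_K$ as soon as $d_4^\Sigma\lesssim_{\mathbb P}(K/n)^{1/4}$. To make $m_{3n}$ of order $\sqrt{K/n}$, one would need the faster rate $d_4(\pi)\lesssim_{\mathbb P}n^{-1/4}$.

Third, no probability estimate in the proof involves the penalty. Thus $\lambda$ and $\mathbf P$ may be chosen from the data.

### 4.2 Uniform convergence

Let $U=N-Dg$. The following conditions are implied by Assumption 4 of Tong et al. (2026). As in their analysis, the dimension $p$ is fixed.

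**Assumption 3.** The diameter of $\mathcal X$ is bounded uniformly in $n$. The map $\tilde b=b/\|b\|$ is Lipschitz with constant at most $K^C$. For some fixed $\nu>2$, we have $\mathbb E|U|^\nu\lesssim1$ and $\xi_K^{2\nu/(\nu-2)}\log K\lesssim n$.

**Theorem 2.** *Let $a_n=m_{0n}\wedge(\xi_K/\sqrt n)$. Under Assumptions 1–3,*

$$
\begin{aligned}
\|\hat g-g\|_\infty\lesssim_{\mathbb P}{}&\delta_n+l_Kc_K+\xi_K\delta_na_n\\
&+\frac{\xi_K}{1+\lambda\psi_{\min}}
\Big\{\rho_n+\frac{\xi_Kd_2^\Sigma}{\sqrt n}+\xi_Kd_4(\pi)^2+\lambda\psi_{\max}\Big\}.
\end{aligned}
\tag{8}
$$

With $m_{4n}=n^{1/\nu}\sqrt{\log K}+\sqrt K\,l_Kc_K$, the bound in Theorem 4 of Tong et al. (2026) is

$$
\begin{aligned}
&\delta_n(1+l_Kc_K)+l_Kc_K
+\xi_K\,\frac{\sum_{j=1}^3m_{jn}+\lambda\psi_{\max}\big(1+\sqrt{K/n}+m_{0n}\big)}{\epsilon_1+\lambda\psi_{\min}}\\
&\qquad+\xi_K\,\frac{(\delta_n+s_n)\big(\sum_{j=0}^3m_{jn}+m_{4n}/\sqrt n+\lambda\psi_{\max}\big)}{(\epsilon_1+\lambda\psi_{\min})(\epsilon_1/2+\lambda\psi_{\min})}.
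\end{aligned}
\tag{9}
$$

Under their assumptions $\xi_K\lesssim\sqrt K$, so the braces in (8) are at most a constant times $\sum_{j=1}^3m_{jn}+\lambda\psi_{\max}$. It remains to account for $\xi_K\delta_na_n$.

- If $\lambda\psi_{\min}\le1$, the second line of (9) dominates this term, because $a_n\le m_{0n}$.
- If $\lambda\psi_{\min}>1$, the first line of (9) is at least $\xi_K/2$, while $\delta_na_n\to0$.

Thus Theorem 2 implies the original uniform theorem.

## 5 Concluding remarks

The simplification rests on condition (4), which says exactly that the fitted weights are nonnegative. The choices $\omega(t)=1$, $t$ and $t(1-t)$ give $\hat D=1$, $A$ and $(A-\hat\pi)^2$, respectively. In each case an error in $\hat\pi$ can change the weighting of the regression, but it cannot destroy the curvature of the loss.

Our results concern the cross-fitted learners (3), as do the two theorems they imply. The targeting step and the confidence bands of Tong et al. (2026) are separate results and are not treated here. The uniform bound (8) still contains a squared propensity error, and we do not know whether it can be removed.

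---

# Supplementary Material

## S1 Summary

Section S2 proves three short lemmas. Section S3.1 deduces Theorem 1, and Section S3.2 deduces Theorem 2. Assumption 2 is in force throughout. We write $\mathbb E_q$ for expectation over a fresh observation, with the fits of index $q$ held fixed. We also put $\Delta h=\hat h-h$ and

$$
\hat U=\hat N-\hat Dg .
$$

## S2 Some useful lemmas

We use two elementary bounds. First, since $\|\mathbb E(bF)\|=\sup_{\|v\|=1}\mathbb E(v^\top b\,F)$, Hölder's inequality gives

$$
\|\mathbb E(bF)\|\le\big(\xi_K\|F\|_1\big)\wedge\big(\|G\|^{1/2}\|F\|_2\big).
\tag{S1}
$$

Second, let $\hat V^q$ be functions determined by the data outside fold $q$. Given those data, the average of $b\hat V^q$ over fold $q$ has mean $\mathbb E_q(b\hat V^q)$ and total variance at most $\xi_K^2\|\hat V^q\|_2^2/n_q$. Chebyshev's inequality and a union bound over the $Q$ folds give

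$$
\|\mathbb P_n(b\hat V)\|\lesssim_{\mathbb P}
\max_q\Big\{\|\mathbb E_q(b\hat V^q)\|+\frac{\xi_K}{\sqrt n}\|\hat V^q\|_2\Big\}.
\tag{S2}
$$

This is the usual cross-fitting argument (Chernozhukov et al., 2018).

**Lemma S1 (Fitted weights).** *We have $0\le\hat D\le2\epsilon_2$ and $\mathbb E_q(\hat D\mid X)\ge\epsilon_1^3$.*

*Proof.* Fix $X$, and let $\ell(a)=\omega(\hat\pi)+\omega'(\hat\pi)(a-\hat\pi)$ be the tangent line to $\omega$ at $\hat\pi$. Then $\hat D=\ell(A)\le2\epsilon_2$. Condition (4) says that $\ell(0)\ge0$ and $\ell(1)\ge0$. Hence $\hat D\ge0$, and

$$
\mathbb E_q(\hat D\mid X)=\pi\ell(1)+(1-\pi)\ell(0)\ge\epsilon_1\{\ell(0)+\ell(1)\}\ge\epsilon_1\ell(\hat\pi)=\epsilon_1\omega(\hat\pi).
$$

By (4) again, $\omega(t)/t$ is nonincreasing and $\omega(t)/(1-t)$ is nondecreasing on $[\epsilon_1,1-\epsilon_1]$. Use the first fact if $\hat\pi\le\pi$ and the second otherwise. Either way, $\omega(\hat\pi)\ge\epsilon_1\omega(\pi)\ge\epsilon_1^2$. ∎

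Tong et al. (2026) use the same comparison of $\omega(\hat\pi)$ with $\omega(\pi)$ to bound the Gram matrix of their targeting step.

**Lemma S2 (Fitted residual).** *We have $|\hat U|\lesssim1+A|Y-\mu|$ and $\|\mathbb E_q(b\hat U)\|\lesssim\rho_n$.*

*Proof.* By (2),

$$
\hat U=\omega(\hat\pi)(\hat\zeta-g)+\omega'(\hat\pi)(A-\hat\pi)(\Delta\eta_1-\Delta\eta_0).
\tag{S3}
$$

The density of $M$ given $X$ is at least $\epsilon_1$, so $\int|h|\,dm\lesssim\mathbb E_q(|h|\mid X)$ for every function $h(m,X)$. Therefore

$$
\Delta\eta_a=\int(\hat\mu\,\Delta f_a+f_a\,\Delta\mu)\,dm,\qquad
|\Delta\eta_a|\lesssim\mathbb E_q(|\Delta\mu|+|\Delta f_a|\mid X)\lesssim1 .
\tag{S4}
$$

The first claim now follows from (1), (S3) and Assumption 2(d).

For the second claim, take conditional expectations in the fitted version of (1), and then substitute (S4) for $\Delta\eta_0$:

$$
\begin{aligned}
\mathbb E_q(\hat\zeta-g\mid X)
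&=\Delta\eta_1-\Delta\eta_0-\frac{\pi}{\hat\pi}\Delta\eta_1
+\int\frac{\pi f_1\hat f_0}{\hat\pi\hat f_1}\Delta\mu\,dm
+\frac{1-\pi}{1-\hat\pi}\int\hat\mu\,\Delta f_0\,dm\\
&=\frac{\Delta\pi}{\hat\pi}\Delta\eta_1
+\frac{\Delta\pi}{1-\hat\pi}\int\hat\mu\,\Delta f_0\,dm
+\int\Big(\frac{\pi f_1\hat f_0}{\hat\pi\hat f_1}-f_0\Big)\Delta\mu\,dm .
\end{aligned}
$$

This is the triple robustness calculation of Tchetgen Tchetgen and Shpitser (2012), made conditionally on $X$.

The expression in parentheses vanishes at the true nuisance values and is Lipschitz in $(\hat\pi,\hat f_0,\hat f_1)$. Its absolute value is therefore $\lesssim|\Delta\pi|+|\Delta f_0|+|\Delta f_1|$. The second term of (S3) has conditional mean $-\omega'(\hat\pi)\Delta\pi\,(\Delta\eta_1-\Delta\eta_0)$. Together with (S4), these facts give

$$
|\mathbb E_q(\hat U\mid X)|\lesssim\mathbb E_q(Z\mid X),\qquad
Z=|\Delta\pi||\Delta\mu|+(|\Delta\pi|+|\Delta\mu|)(|\Delta f_0|+|\Delta f_1|).
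$$

By Cauchy–Schwarz, $\|Z\|_1\le r_2$ and $\|Z\|_2\le r_4$. Conditional expectation contracts both norms, so (S1) with $F=\mathbb E_q(\hat U\mid X)$ proves the claim. ∎

The last lemma is a classical sampling bound (Rudelson, 1999; Ahlswede and Winter, 2002; Oliveira, 2010). We follow the trace exponential method of Ahlswede and Winter. For rank-one summands, their appeal to the Golden–Thompson inequality can be replaced by a direct differentiation.

**Lemma S3 (Sampling).** *Let $z_1,\dots,z_k\in\mathbb R^K$ be i.i.d., with $\Sigma=\mathbb E(z_1z_1^\top)\succ0$ and $z_1^\top\Sigma^{-1}z_1\le R$ almost surely. For $0<\gamma\le1$, with probability at least $1-2K\exp\{-k\gamma^2/(4R)\}$,*

$$
(1-\gamma)\Sigma\preceq\frac1k\sum_{i=1}^kz_iz_i^\top\preceq(1+\gamma)\Sigma .
$$

*Proof.* Let $B$ be symmetric and $\|v\|\le1$. Put $B_t=B+tvv^\top$ and $h(t)=v^\top e^{B_t}v$. The derivative of $e^{B_t}$ is $\int_0^1e^{sB_t}vv^\top e^{(1-s)B_t}\,ds$. Hence $\frac{d}{dt}\operatorname{tr}e^{B_t}=h(t)$, and

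$$
h'(t)=\int_0^1(v^\top e^{sB_t}v)(v^\top e^{(1-s)B_t}v)\,ds\le h(t).
$$

The inequality holds because Hölder's inequality, in an eigenbasis of $B_t$, gives $v^\top e^{sB_t}v\le h(t)^s\|v\|^{2(1-s)}\le h(t)^s$. So $e^{-t}h(t)$ is nonincreasing. Integrating $h$ from $0$ to $\theta$, for either sign of $\theta$, gives

$$
\operatorname{tr}e^{B+\theta vv^\top}\le\operatorname{tr}e^B+(e^\theta-1)\,v^\top e^Bv .
\tag{S5}
$$

Now let $v_i=(R\Sigma)^{-1/2}z_i$ and $S=\sum_iv_iv_i^\top$, so that $\|v_i\|\le1$ and $\mathbb E(v_iv_i^\top)=I/R$. By (S5) and independence, adding one summand to $\theta S$ multiplies the expected trace exponential by at most $1+(e^\theta-1)/R$. Thus

$$
\mathbb E\operatorname{tr}e^{\theta S}\le K\exp\{k(\theta+\theta^2)/R\},\qquad|\theta|\le1 .
$$

If $S$ has an eigenvalue above $(1+\gamma)k/R$, then $\operatorname{tr}e^{\theta S}\ge\exp\{k(\theta+2\theta^2)/R\}$ for $\theta=\gamma/2$. If it has one below $(1-\gamma)k/R$, the same holds for $\theta=-\gamma/2$. By Markov's inequality, each event has probability at most $K\exp\{-k\gamma^2/(4R)\}$. ∎

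## S3 Proofs for all technical results

### S3.1 Proof of Theorem 1

**Step 1: The Gram matrix.** Condition on the data outside fold 1. Within that fold, the vectors $z=\hat D^{1/2}b$ are i.i.d. By Lemma S1, they satisfy $\Sigma\succeq\epsilon_1^3G\succeq cI$ and $z^\top\Sigma^{-1}z\le C\xi_K^2$. The other folds add positive semidefinite matrices to $\hat H$. Lemma S3 with $\gamma=1/2$ therefore gives

$$
\hat H\succeq\frac{n_1}{2n}\Sigma\succeq cI,
$$

except on an event of probability at most $2K\exp(-cn/\xi_K^2)=2K^{1-c/\delta_n^2}\to0$. Outside this event,

$$
\|(\hat H+\lambda\mathbf P)^{-1}\|\lesssim\frac1{1+\lambda\psi_{\min}} .
\tag{S6}
$$

**Step 2: The score.** The functions $b^\top\beta^*$ and $\alpha$ are orthogonal for the weight $w\in[\epsilon_1,\epsilon_2]$, and their sum $g$ is bounded by $2\epsilon_2$. Hence $\|\alpha\|_2\lesssim1$ and, by Assumption 2(a), $\|\beta^*\|\lesssim1$.

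Put $\hat V=\hat N-\hat D\,b^\top\beta^*=\hat U+\hat D\alpha$. Lemmas S1 and S2 give $\|\hat V^q\|_2\lesssim1$. With (S1), they also give $\|\mathbb E_q(b\hat V^q)\|\lesssim\rho_n+c_K$. By (S2),

$$
\|\mathbb P_n(b\hat V)\|\lesssim_{\mathbb P}\rho_n+c_K+\xi_K/\sqrt n .
$$

**Step 3: Conclusion.** By (3),

$$
\hat\beta-\beta^*=(\hat H+\lambda\mathbf P)^{-1}\{\mathbb P_n(b\hat V)-\lambda\mathbf P\beta^*\}.
$$

Steps 1 and 2 now give

$$
\|\hat g-g\|_2\le\|G\|^{1/2}\|\hat\beta-\beta^*\|+c_K
\lesssim_{\mathbb P}\frac{\xi_K/\sqrt n+\rho_n+c_K+\lambda\psi_{\max}}{1+\lambda\psi_{\min}}+c_K .
$$

The denominator is at least one, so this is (6). ∎

### S3.2 Proof of Theorem 2

Define

$$
\hat G=\mathbb P_n(bb^\top),\qquad \tilde H=\mathbb P_n(Dbb^\top),\qquad H=\mathbb E(Dbb^\top)=\mathbb E(wbb^\top).
$$

The unpenalized oracle learner is $\tilde g=b^\top\tilde\beta$, where $\tilde\beta=\tilde H^{-1}\mathbb P_n(bN)$.

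Lemmas S1 and S2 also apply to the true nuisance functions, so $0\le D\le2\epsilon_2$ and $\mathbb E(U^2\mid A,X)\lesssim1$. Since $U=w(\zeta-g)$, equation (1) gives $\mathbb E(U\mid A,X)=0$. The definition of $\beta^*$ gives $\mathbb E(bD\alpha)=\mathbb E(bw\alpha)=0$.

Apply Lemma S3 to $z=b$ and to $z=D^{1/2}b$. With $\gamma=1/2$, it shows that the event

$$
\mathcal E=\{\|\hat G\|+\|\tilde H^{-1}\|\le C\}
$$

has probability tending to one. This event depends only on $(A_i,X_i)_{i\le n}$. With $\gamma=t\delta_n$, the failure probability in Lemma S3 is at most $2K^{1-ct^2}$. Hence $\|\tilde H^{-1}-H^{-1}\|\lesssim_{\mathbb P}\delta_n$.

**Step 1: The oracle learner.** We truncate the noise and condition on the design, as in Chen and Christensen (2015). Let $\tau=\xi_K^{2/(\nu-2)}$, and set

$$
U'=U1_{\{|U|\le\tau\}}-\mathbb E(U1_{\{|U|\le\tau\}}\mid A,X),\qquad U''=U-U' .
$$

Both parts are centered given $(A,X)$, and $\mathbb E(U''^2)\le\tau^{2-\nu}\mathbb E|U|^\nu\lesssim\xi_K^{-2}$. Write $\tilde\beta-\beta^*=T_1+T_2$, where

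$$
\begin{aligned}
T_1&=\tilde H^{-1}\mathbb P_n(bU')+H^{-1}\mathbb P_n(bD\alpha),\\
T_2&=\tilde H^{-1}\mathbb P_n(bU'')+(\tilde H^{-1}-H^{-1})\mathbb P_n(bD\alpha).
\end{aligned}
$$

The averages in $T_2$ are centered. We have $\mathbb E\|bU''\|^2\lesssim1$, and

$$
\mathbb E\|bD\alpha\|^2\lesssim(K\|\alpha\|_\infty^2)\wedge(\xi_K^2\|\alpha\|_2^2)\lesssim na_n^2 .
$$

Therefore $\|T_2\|\lesssim_{\mathbb P}n^{-1/2}+\delta_na_n$.

For $T_1$ we use the scalar Bernstein inequality. If $W_1,\dots,W_n$ are independent and centered, with $|W_i|\le L$ and average variance at most $\sigma^2$, then

$$
\Pr(|\mathbb P_nW|>s)\le2\exp\{-ns^2/(2\sigma^2+2Ls/3)\}.
$$

When $\sigma\lesssim1$, $L\lesssim\sqrt{n/\log K}$ and $s=t\sqrt{(\log K)/n}$ with $t\ge1$, the right side is at most $2K^{-ct}$. For a fixed unit vector $v$, this applies to both of the following arrays.

- Take $W_i=v^\top\tilde H^{-1}b(X_i)U_i'$, conditionally on $(A_i,X_i)_{i\le n}$ and on the event $\mathcal E$. The average variance is $\lesssim v^\top\tilde H^{-1}\hat G\tilde H^{-1}v\lesssim1$. By Assumption 3, $L\lesssim\xi_K\tau=\xi_K^{\nu/(\nu-2)}\lesssim\sqrt{n/\log K}$.
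- Take $W_i=v^\top H^{-1}b(X_i)D_i\alpha(X_i)/(1+l_Kc_K)$, unconditionally. The variance is $\lesssim1$, and $L\lesssim\xi_K\lesssim\sqrt{n/\log K}$.

By Assumption 3, there is a set $\mathcal S$ of at most $K^C$ unit vectors that contains the coordinate vectors and a $K^{-1/2}$-net of $\tilde b(\mathcal X)$. The coordinate vectors give $\|T_1\|\le\sqrt K\max_{v\in\mathcal S}|v^\top T_1|$. The net property and a union bound over $\mathcal S$ then give

$$
\sup_x|\tilde b(x)^\top T_1|\le2\max_{v\in\mathcal S}|v^\top T_1|
\lesssim_{\mathbb P}(1+l_Kc_K)\sqrt{(\log K)/n}.
$$

Since $\tilde g-g=b^\top(T_1+T_2)-\alpha$ and $\xi_K/\sqrt n\lesssim\delta_n\to0$, we conclude that

$$
\|\tilde g-g\|_\infty\lesssim_{\mathbb P}\delta_n+l_Kc_K+\xi_K\delta_na_n .
\tag{S7}
$$

**Step 2: Comparison with the oracle.** Subtracting the two normal equations gives

$$
(\hat H+\lambda\mathbf P)(\hat\beta-\tilde\beta)
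=\mathbb P_n\{b(\hat U-U)\}-\mathbb P_n\{b(\hat D-D)(\tilde g-g)\}-\lambda\mathbf P\tilde\beta .
\tag{S8}
$$

For the first term on the right, regard (S3) as a function of the six numbers $(\hat\pi,\hat\mu,\hat f_0,\hat f_1,\hat\eta_0,\hat\eta_1)$. By Assumption 2(d) and (S4), these numbers and their true values lie in a box on which the partial derivatives are $\lesssim1+A|Y-\mu|$. This factor has bounded second moment given $(M,X)$. The mean value theorem and (S4) thus give $\|\hat U^q-U\|_2\lesssim d_2^\Sigma$. Since $\mathbb E(bU)=0$, Lemma S2 and (S2) yield

$$
\|\mathbb P_n\{b(\hat U-U)\}\|\lesssim_{\mathbb P}\rho_n+\xi_Kd_2^\Sigma/\sqrt n .
$$

On $\mathcal E$, the bound (S1) for the empirical measure reads $\|\mathbb P_n(bF)\|\lesssim(\mathbb P_nF^2)^{1/2}$. Taking $F=N=U+Dg$ shows that $\|\tilde\beta\|\lesssim_{\mathbb P}1$. Hence the last term of (S8) has norm $\lesssim_{\mathbb P}\lambda\psi_{\max}$, and $\mathbb P_n(\tilde g-g)^2\lesssim_{\mathbb P}1$.

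For the middle term, the bound on $\omega''$ gives $|\hat D-D|\le\epsilon_2|\Delta\pi|$. Markov's inequality, applied conditionally in each fold, gives $\mathbb P_n(\hat D-D)^4\lesssim_{\mathbb P}d_4(\pi)^4$. Also $\mathbb P_n(\tilde g-g)^4\lesssim_{\mathbb P}\|\tilde g-g\|_\infty^2$. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

$$
\|\mathbb P_n\{b(\hat D-D)(\tilde g-g)\}\|
\lesssim_{\mathbb P}d_4(\pi)\|\tilde g-g\|_\infty^{1/2}
\le\xi_Kd_4(\pi)^2+\xi_K^{-1}\|\tilde g-g\|_\infty .
$$

**Step 3: Conclusion.** Insert these three bounds in (S8), and use (S6) and $\|\hat g-\tilde g\|_\infty\le\xi_K\|\hat\beta-\tilde\beta\|$. This gives

$$
\|\hat g-g\|_\infty\lesssim_{\mathbb P}\|\tilde g-g\|_\infty
+\frac{\xi_K}{1+\lambda\psi_{\min}}
\Big\{\rho_n+\frac{\xi_Kd_2^\Sigma}{\sqrt n}+\xi_Kd_4(\pi)^2+\lambda\psi_{\max}\Big\}.
$$

Together with (S7), this proves (8). ∎
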